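# THE EXACT ACCURACY OF PROXIMAL SPLITTING METHODS WITHOUT CONVEXITY OR SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study methods that minimize a sum of weakly convex functions, none of them differentiable, by evaluating the proximal maps of the terms one at a time. We exhibit one semialgebraic problem in $\mathbb R^4$, with a unique stationary point, that defeats every linear splitting method with finite memory which converges on convex problems. For every small constant stepsize $\gamma$, and an open set of starting points, the iterates stay forever at a distance of order $\gamma$ from the solution. We then prove a matching upper bound for all averaged methods that evaluate each proximal map once per iteration. These include the Douglas–Rachford method, consensus ADMM, and the Malitsky–Tam method. Without any modification, they reach stationarity of order $\gamma$ and find an $\epsilon$-stationary point in $O(\epsilon^{-3})$ iterations. For slowly decreasing stepsizes with summable cubes, all their accumulation points are stationary, with no boundedness or Sard-type assumption.

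**Key words.** proximal splitting, incremental methods, Douglas–Rachford method, ADMM, nonsmooth nonconvex optimization.

**MSC codes.** 90C26, 90C30, 49J52, 65K05

## 1. Introduction.

This paper concerns the problem

$$\min_{x\in\mathbb R^n} f(x):=\sum_{i=1}^m f_i(x),\qquad m\ge 2, \tag{1.1}$$

under the following assumption.

**(H)** Each $f_i$ is $\rho$-weakly convex, meaning that $f_i+\frac\rho2\|\cdot\|^2$ is convex, where $\rho>0$. The functions $f_1,\dots,f_{m-1}$ are $L$-Lipschitz, where $L>0$. The function $f_m:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous, and $\inf f>-\infty$.

A closed convex constraint can be included in $f_m$. No term is assumed differentiable.

Solodov [15] proved convergence properties of incremental proximal subgradient methods for sums of Clarke-regular functions. Atenas and Solodov [2] treat Davis–Yin splitting by interpreting it as a subgradient scheme. The results of [15] need stepsizes tending to zero and bounded iterates. To conclude that all accumulation points are stationary, they also need the set of stationary values to be nowhere dense.

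As noted in [15], both explicit subgradient steps and plain incremental steps force the stepsizes to vanish, even in simpler settings. For convex problems, both obstacles can be removed by using only proximal steps and storing some auxiliary vectors. The Douglas–Rachford method, ADMM [6], and the methods of [11, 13] do this, and converge with constant stepsizes. Small constant stepsizes also suffice for the Douglas–Rachford method and ADMM on nonconvex problems with one smooth term [9, 16, 17]. Further positive results use polyhedral structure [20] or elicitable convexity [12].

This leaves two questions. Can some splitting method use a constant stepsize when convexity and smoothness are both absent? What do the standard methods achieve in that case? We answer both.

1. *No linear splitting method with finite memory can use a constant stepsize* (Theorem 3.4). One problem satisfying (H) defeats every such method that converges on convex problems, for all small stepsizes. The method may store any number of vectors and evaluate each proximal map any fixed number of times per iteration.

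2. *The standard methods have accuracy of order exactly $\rho L\gamma$* (Theorem 3.6 and Corollary 3.7). Accuracy is measured by the gradient of the Moreau envelope of $f$. With slowly decreasing stepsizes such that $\sum\gamma_k^3<\infty$, this gradient tends to zero along the whole sequence.

The closest negative results known to us concern ADMM alone, and their data are not weakly convex. The example in [17] uses a concave kink, and the two-cycle in [7, Proposition C.1] uses a nonconvex constraint set. Our example rests on a phenomenon from nonlinear programming: a minimizer can have quadratic growth although no single multiplier satisfies the second-order necessary condition; see [1].

For subgradient and incremental methods on weakly convex problems, the known accuracy is $O(\sqrt\gamma)$ and the known complexity is $O(\epsilon^{-4})$ [4, 10]. The exponent 3 has been obtained before, for related problems and stationarity criteria, by methods designed for the purpose. They use smoothing, accelerated inner loops or increasing penalties [3, 5, 18]. Here it is obtained for the unmodified convex algorithms.

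Two of our tools come from elsewhere. We view an algorithm as a linear system in feedback with subdifferentials, and average subgradient inequalities over the past, as in [8, 19]. In [20] such an average is part of the algorithm, whereas here it appears only in the proof. We also convert averagedness into a quadratic inequality by a duality argument of the kind used in [14].

We use the following notation. Matrices act blockwise on tuples of vectors in $\mathbb R^n$. The vector of ones is $\mathbf 1$, so that $\mathbf 1x=(x,\dots,x)$. For a $\rho$-weakly convex function $\varphi$, the inclusion $v\in\partial\varphi(x)$ means that

$$\varphi(x')\ge\varphi(x)+\langle v,x'-x\rangle-\tfrac\rho2\|x'-x\|^2\qquad\forall x'. \tag{1.2}$$

Under (H) we have $\partial f=\sum_i\partial f_i$, and $x$ is *stationary* if $0\in\partial f(x)$. For $0<t<1/\rho$, the point $\operatorname{prox}_{t\varphi}(x)$ is the unique $p$ with $(x-p)/t\in\partial\varphi(p)$.

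For $0<\tau\le1/(2m\rho)$, the map $\operatorname{prox}_{\tau f}$ is 2-Lipschitz, and the gradient of the Moreau envelope of $f$ is

$$G_\tau(x):=\frac{x-\operatorname{prox}_{\tau f}(x)}{\tau}\in\partial f\big(\operatorname{prox}_{\tau f}(x)\big).$$

It vanishes exactly at stationary points. Its norm is the usual measure of stationarity in weakly convex optimization [4].

## 2. Description of the algorithms.

A method stores $q$ vectors, $z\in(\mathbb R^n)^q$, and makes $N$ proximal evaluations per iteration. Evaluation $j$ uses the function $f_{\iota(j)}$, and every function is used at least once. The method is specified by the map $\iota$ and by matrices

$$M\in\mathbb R^{q\times q},\qquad B\in\mathbb R^{q\times N},\qquad E\in\mathbb R^{N\times q},\qquad D\in\mathbb R^{N\times N},$$

where $D$ is lower triangular with positive diagonal.

**ALGORITHM 2.1. [General Linear Splitting Method]**

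1. Given $z^k$, take a stepsize $\gamma_k>0$ with $\gamma_k\rho D_{jj}<1$ for all $j$.
2. For $j=1,\dots,N$, compute
$$o_j=(Ez^k)_j-\gamma_k\sum_{l<j}D_{jl}v_l^k,\qquad p_j^k=\operatorname{prox}_{\gamma_kD_{jj}f_{\iota(j)}}(o_j),\qquad v_j^k=\frac{o_j-p_j^k}{\gamma_kD_{jj}}.$$
3. Set $z^{k+1}=Mz^k-\gamma_kBv^k$, increase $k$ by one, and return to Step 1.

The points $p_j^k$ are the approximations to a solution. Omitting the iteration index, one iteration is the unique solution of

$$p=Ez-\gamma Dv,\qquad v_j\in\partial f_{\iota(j)}(p_j),\qquad z^+=Mz-\gamma Bv. \tag{2.1}$$

This format covers every method whose proximal arguments and new stored vectors are fixed linear combinations of the old stored vectors and of the proximal points already computed. In particular it allows relaxation, momentum, and inner loops of fixed length.

Our hypotheses on the method refer only to its behavior on convex problems with a constant stepsize.

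**(A1)** If the $f_i$ are closed proper convex functions and $0\in\sum_i\partial f_i(x)$ has a solution, then $\{z^k\}$ converges for every $z^0$. The limits of $p_j^k$ and $v_j^k$ have the form $\bar x$ and $\bar v_{\iota(j)}$, where $\sum_i\bar v_i=0$.

**(A2)** We have $N=m$ and $\iota(j)=j$. There are $\varepsilon>0$ and a norm given by a positive definite $q\times q$ matrix such that, for every $n$ and all closed proper convex $f_i$, the map $T:z\mapsto z^+$ satisfies

$$\|Tz-Tz'\|^2+\varepsilon\|(z-Tz)-(z'-Tz')\|^2\le\|z-z'\|^2 .$$

Thus (A1) says that the method solves convex problems. Condition (A2) says that it is frugal in the sense of [13], and averaged. The negative result uses only (A1). The next two methods satisfy both conditions; see [6] and [11], respectively.

**ALGORITHM 2.2. [Douglas–Rachford Method]** For $m=2$ and $\theta\in(0,2)$, iterate

$$p_1=\operatorname{prox}_{\gamma f_1}(z),\qquad p_2=\operatorname{prox}_{\gamma f_2}(2p_1-z),\qquad z^+=z+\theta(p_2-p_1).$$

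Here $M=1$, $B=(\theta,\theta)$, $E=\mathbf 1$ and $D=\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$. For $\theta=1$ this is, after a change of variables, ADMM with penalty parameter $1/\gamma$ for the constraint $p_1=p_2$.

**ALGORITHM 2.3. [Incremental Method of Malitsky and Tam]** For $\theta\in(0,1)$, iterate

$$\begin{aligned}
p_1&=\operatorname{prox}_{\gamma f_1}(z_1),\\
p_i&=\operatorname{prox}_{\gamma f_i}(p_{i-1}+z_i-z_{i-1}),\qquad 1<i<m,\\
p_m&=\operatorname{prox}_{\gamma f_m}(p_{m-1}+p_1-z_{m-1}),\\
z_i^+&=z_i+\theta(p_{i+1}-p_i),\qquad 1\le i<m.
\end{aligned}$$

Consensus ADMM, written as the Douglas–Rachford method in a product space, is another example.

## 3. Convergence analysis.

The letters $c$ and $C$ denote positive constants that depend only on the method. Their values may change from line to line.

We first show that every method satisfying (A1) contains a subgradient method. Let $J$ be the $N\times m$ matrix defined by $(Ja)_j=a_{\iota(j)}$.

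**LEMMA 3.1.** *Assume (A1). Then $\Pi=\lim M^k$ exists, and $M-\Pi$ has spectral radius less than one. There are $\ell,b\in\mathbb R^q$ such that*

$$E\Pi=\mathbf 1\ell^\top,\qquad \Pi BJ=b\mathbf 1^\top,\qquad \ell^\top BJ=\kappa\mathbf 1^\top,\qquad \kappa:=\ell^\top b>0 .$$

*The variables $x=\ell^\top z$ and $u=(I-\Pi)z$ satisfy*

$$x^+=x-\gamma\ell^\top Bv,\qquad u^+=(M-\Pi)u-\gamma(I-\Pi)Bv,\qquad p=\mathbf 1x+Eu-\gamma Dv. \tag{3.1}$$

*Proof.* We apply (A1) to three problems with $n=1$.

Let all $f_i$ be zero. Then $z^k=M^kz^0$ converges for every $z^0$. So $\Pi$ exists, $\Pi=\Pi^2=\Pi M=M\Pi$, and $(M-\Pi)^k=M^k-\Pi\to0$. The limit $E\Pi z^0$ of $p^k$ has equal entries. Hence $E\Pi=\mathbf 1\ell^\top$ for some $\ell$ with $\ell^\top=\ell^\top\Pi=\ell^\top M$. Now (3.1) follows from (2.1).

Let $f_i(t)=a_it$ with $\sum_ia_i=0$. Then $\Pi z^k=\Pi z^0-k\gamma\Pi BJa$ converges, so $\Pi BJa=0$. Thus $\Pi BJ=b\mathbf 1^\top$ for some $b$, and $\ell^\top BJ=\kappa\mathbf 1^\top$.

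Suppose that $\kappa\le0$. Start the linear recursion from $z^0=0$ with the constant input $v=J(1,0,\dots,0)^\top$. Then $x^k\ge0$ and $\{u^k\}$ is bounded, so $p_j^k>-R$ for some $R$ and all $j,k$. This sequence is therefore a run of the method for $f_1(t)=|t+R|$ and $f_2=\dots=f_m=0$. Its subgradients do not sum to zero, which contradicts (A1). ∎

Replacing $(B,D,\gamma)$ by $(B/\kappa,D/\kappa,\kappa\gamma)$ leaves the iterates unchanged. **From now on we take $\kappa=1$.** If each function is used once, (3.1) gives

$$x^{k+1}=x^k-\gamma_k\sum_{i=1}^mv_i^k . \tag{3.2}$$

*Remark 3.2.* Let the $f_i$ be only locally Lipschitz and Clarke-regular, each used once, and take any solution of (2.1) at each iteration. If $\{p^k\}$ is bounded and $\gamma_k\to0$, then $u^k\to0$ and $p_i^k-x^k\to0$. So (3.2) is a perturbed subgradient process of the kind analyzed in [15].

There is a dual statement for the subgradients. We need it only for two functions. Put $e_j=-1$ if $\iota(j)=1$, and $e_j=1$ if $\iota(j)=2$.

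**LEMMA 3.3.** *Assume (A1) and $m=2$, and let $M'=M-BD^{-1}E$. Then $\Pi'=\lim (M')^k$ exists, and $M'-\Pi'$ has spectral radius less than one. There are $\ell'\in\mathbb R^q$ and $\omega\in\mathbb R^N$, with $\ell'^\top\Pi'=\ell'^\top\ne0$, such that $\psi=\ell'^\top z$ and $u'=(I-\Pi')z$ satisfy*

$$\psi^+=\psi+\omega^\top p,\qquad u'^+=(M'-\Pi')u'+(I-\Pi')BD^{-1}p,\qquad \gamma v=e\psi+D^{-1}(Eu'-p). \tag{3.3}$$

*Moreover, $\sigma:=-\sum_{j:\,e_j=1}\omega_j>0$.*

*Proof.* The linear relations in (2.1) can be written as

$$\gamma v=D^{-1}(Ez-p),\qquad z^+=M'z+BD^{-1}p .$$

Let both functions be the indicator of $\{0\}\subset\mathbb R$, so that $p=0$. By (A1), the limit $\Pi'$ exists and $D^{-1}E\Pi'=e\ell'^\top$ for some $\ell'$. As in Lemma 3.1, we obtain the spectral claim and (3.3), with $\omega^\top=\ell'^\top BD^{-1}$.

Suppose that $\sigma\le0$. Start from $z^0=0$ with the constant input $p_j=0$ for $e_j=-1$ and $p_j=1$ for $e_j=1$. Then $\psi^k\ge0$ and $\{u'^k\}$ is bounded, so $e_jv_j^k\ge-R$ for some $R$ and all $j,k$. This sequence is therefore a run for

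$$f_1(t)=Rt\ \text{ on }[0,\infty),\qquad f_2(t)=-Rt\ \text{ on }(-\infty,1],$$

with both functions equal to $+\infty$ elsewhere. The point $1/2$ solves the associated inclusion, but the $p_j^k$ have different limits. This contradicts (A1). Hence $\sigma>0$, and in particular $\ell'\ne0$. ∎

We now define the example. Identify $\mathbb R^4$ with the pairs $(w,y)\in\mathbb C^2$, with inner product $\langle\lambda,y\rangle=\operatorname{Re}(\bar\lambda y)$ on each factor. Let

$$g(w,y)=2|y|,\qquad h(w,y)=\max_{\lambda\in\mathbb C,\ |\lambda|\le1}\Big\{\langle\lambda,y-w^2\rangle-\Big(\tfrac14+\tfrac12|\lambda|^2\Big)|w|^2\Big\}. \tag{3.4}$$

Both functions are semialgebraic, and $g$ is convex and 2-Lipschitz. The expression in braces has gradient

$$\big(-\Theta(w,\lambda),\,\lambda\big),\qquad\text{where }\ \Theta(w,\lambda):=2\lambda\bar w+\big(\tfrac12+|\lambda|^2\big)w, \tag{3.5}$$

and its Hessian is at least $-\frac72I$. Thus $h$ is $\frac72$-weakly convex, and $\partial h(w,y)$ is the convex hull of the vectors (3.5) over the maximizers $\lambda$.

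If $y=0$ and $w\ne0$, the only maximizer is $\lambda=-w^2/|w|^2$. It gives $h(w,0)=|w|^2/4$ and $-\Theta(w,\lambda)=w/2$. Since $h$ is 1-Lipschitz in $y$, the sum $f=g+h$ satisfies

$$f(w,y)\ge|y|+\tfrac14|w|^2,\qquad f(0,0)=0 .$$

If $y\ne0$, every subgradient of $f$ has norm at least one. If $y=0$, every subgradient has $w$-component $w/2$. So the origin is the only stationary point. Applying these two facts at $\operatorname{prox}_{\tau f}(x)$ gives

$$\|G_\tau(x)\|\ge\min\Big\{1,\ \frac{\|x\|}{2+\tau}\Big\}\qquad\forall x\in\mathbb R^4. \tag{3.6}$$

The difficulty is that, for each fixed $\lambda$, the expression in braces has a direction of negative curvature in $w$. The multiplier has to follow the direction of $w^2$, and near the solution it can move only slowly.

**THEOREM 3.4.** *Let Algorithm 2.1 satisfy (A1). Apply it with a constant stepsize $\gamma$ to $f_1=g$ and $f_m=h$, the other terms being zero. There is $\bar\gamma>0$ with the following property. For every $\gamma\in(0,\bar\gamma]$ there is a nonempty open set of starting points $z^0$ for which*

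$$c\gamma\le\|p_j^k\|\le C\gamma$$

*for all $k\ge0$ and all evaluations $j$ of $g$ or $h$. In particular, these sequences are bounded and none of their accumulation points is stationary.*

*Proof.* Evaluations of a zero function have $v_j=0$. Deleting them leaves a method for two functions that satisfies (A1). So we may take $m=2$.

*Step 1: a limiting differential equation.* For $W\ne0$, consider

$$\dot W=\Theta(W,\Lambda),\qquad \dot\Lambda=-\sigma\big(W^2+|W|^2\Lambda\big). \tag{3.7}$$

Put $\mu=\mu_1+\mathrm i\mu_2=-\Lambda\bar W/W$ and $R=\sigma|W|^2$. Then $\dot W/W=\frac12-2\mu+|\mu|^2$ and $\dot\mu=R(1-\mu)+4\mathrm i\mu_2\mu$. Hence $\xi=(\mu_1,\mu_2,R)$ solves the system $\dot\xi=\Phi(\xi)$ given by

$$\dot\mu_1=R(1-\mu_1)-4\mu_2^2,\qquad \dot\mu_2=\mu_2(4\mu_1-R),\qquad \dot R=R\big(1-4\mu_1+2\mu_1^2+2\mu_2^2\big).$$

The point $\xi^*=(\frac12,\frac12,2)$ is an equilibrium, and

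$$\Phi'(\xi^*)=\begin{pmatrix}-2&-4&1/2\\2&0&-1/2\\-4&4&0\end{pmatrix}.$$

The characteristic polynomial is $t^3+2t^2+12t+8$. Since $2\cdot12>8$, the Routh–Hurwitz criterion shows that all its roots have negative real parts.

Therefore there are a positive definite quadratic form $Q$ in $\xi-\xi^*$ and a number $Q_0>0$ such that

$$\langle\nabla Q(\xi),\Phi(\xi)\rangle\le-cQ(\xi),\qquad |\mu|\le\tfrac34,\qquad 1\le R\le3\qquad\text{whenever }Q(\xi)\le Q_0. \tag{3.8}$$

Let $\mathcal K$ be the set of pairs $(W,\Lambda)$ with $Q(\xi)\le Q_0$. It is compact, has nonempty interior, and $|W|\ge\sigma^{-1/2}$ on it.

*Step 2: a set of states.* Split $z$ into its $w$-part $z_w$ and its $y$-part $z_y$. We apply Lemma 3.1 to the first and Lemma 3.3 to the second. Define

$$W=\ell^\top z_w/\gamma,\qquad u=(I-\Pi)z_w,\qquad \Lambda=\ell'^\top z_y/\gamma,\qquad u'=(I-\Pi')z_y .$$

Measure $u$ and $u'$ in norms for which $M-\Pi$ and $M'-\Pi'$ are contractions with factor $\vartheta<1$. For a constant $C_1$ chosen below, let

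$$\mathcal Z=\big\{z\ \big|\ (W,\Lambda)\in\mathcal K,\ \ \|u\|\le C_1\gamma^2,\ \ \|u'\|\le C_1\gamma^2\big\}.$$

Taking $z_w$ in the range of $\Pi$ and $z_y$ in the range of $\Pi'$, we can prescribe $(W,\Lambda)$ freely while $u=u'=0$. So $\mathcal Z$ has nonempty interior. We show that it is invariant for small $\gamma$.

*Step 3: one iteration from $z\in\mathcal Z$.* Let $C_0=1+\max_{\mathcal K}|W|$. Let $\mathcal S$ be the set of tuples $(w_j,\lambda_j)_{j\le N}$ with $|w_j|\le C_0\gamma$ and $|\lambda_j|\le1$. For such a tuple define

$$(y_j,a_j)=\begin{cases}(0,0),&e_j=-1,\\ \big(w_j^2+|w_j|^2\lambda_j,\ -\Theta(w_j,\lambda_j)\big),&e_j=1.\end{cases}$$

In both cases $(a_j,\lambda_j)\in\partial f_{\iota(j)}(w_j,y_j)$. In the second case this holds because $\lambda_j$ is a maximizer in (3.4). On $\mathcal S$ we have $\|a\|\le C_2\gamma$ and $\|y\|\le C_2\gamma^2$, where $C_2$ does not depend on $C_1$.

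By (3.1) and (3.3), the points $p_j=(w_j,y_j)$ and $v_j=(a_j,\lambda_j)$ satisfy $p=Ez-\gamma Dv$ exactly when

$$w=\gamma W\mathbf 1+Eu-\gamma Da,\qquad \lambda=\Lambda e+\gamma^{-1}D^{-1}(Eu'-y). \tag{3.9}$$

The right-hand sides equal $\gamma W\mathbf 1+O(\gamma^2)$ and $\Lambda e+O(\gamma)$, and $|\Lambda|\le\frac34$. For small $\gamma$ they therefore define a continuous map of $\mathcal S$ into itself. Brouwer's theorem gives a solution of (3.9) in $\mathcal S$. By uniqueness in (2.1), this is the solution computed by the method. It satisfies

$$w_j=\gamma W+O(\gamma^2),\qquad y_j=O(\gamma^2),\qquad \lambda_j=e_j\Lambda+O(\gamma). \tag{3.10}$$

*Step 4: invariance.* By (3.1) and (3.3), both $\|u^+\|$ and $\|u'^+\|$ are at most $(\vartheta C_1+C_3)\gamma^2$, where $C_3$ does not depend on $C_1$. Choose $C_1=C_3/(1-\vartheta)$. Then the bounds on $u$ and $u'$ are preserved.

Over the evaluations of $h$, the entries of $\ell^\top B$ sum to $1$ and those of $\omega$ sum to $-\sigma$. So (3.1), (3.3) and (3.10) give, uniformly on $\mathcal Z$,

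$$W^+=W+\gamma\Theta(W,\Lambda)+O(\gamma^2),\qquad \Lambda^+=\Lambda-\gamma\sigma\big(W^2+|W|^2\Lambda\big)+O(\gamma^2).$$

This is an Euler step for (3.7), up to $O(\gamma^2)$. Since $\xi$ is a smooth function of $(W,\Lambda)$ near $\mathcal K$, we get $\xi^+=\xi+\gamma\Phi(\xi)+O(\gamma^2)$. By (3.8), for small $\gamma$,

$$Q(\xi^+)\le(1-c\gamma)Q(\xi)+C\gamma^2\le Q_0 .$$

Thus $\mathcal Z$ is invariant. For $z^0$ in its interior, (3.10) holds at every iteration and gives the asserted bounds. ∎

A run on the functions $tf_i$ with stepsize $\gamma$ has the same points $p^k$ as a run on the $f_i$ with stepsize $t\gamma$. So any prescribed constant stepsize, small or not, fails on a small multiple of (3.4).

We turn to the positive results. The next lemma contains all that we need from (A2).

**LEMMA 3.5.** *Assume (A1) and (A2). Measure $u$ in a suitable multiple of the norm from (A2), and put $\delta^2=\|x^+-x\|^2+\|u^+-u\|^2$. Whenever the linear relations in (2.1) hold, we have*

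$$\|x^+-x\|^2+\|u^+\|^2-\|u\|^2+\varepsilon\delta^2\le-2\gamma\langle v,p-\mathbf 1x\rangle, \tag{3.11}$$

$$p-\mathbf 1p_m=r(x^+,u^+)-r(x,u), \tag{3.12}$$

$$\|u\|+\|p-\mathbf 1x\|\le C\Big(\delta+\gamma\max_{i<m}\|v_i\|\Big). \tag{3.13}$$

*Here $r$ is a linear map, given by a fixed matrix, whose last block is zero.*

*Proof.* Replacing $v$ by $\gamma v$, we may take $\gamma=1$. Regard $p$ and $z^+$ as linear functions of the free variables $(z,v)$. Put $s=\sum_iv_i$, and define the quadratic forms

$$P_0=\|z^+\|^2+\varepsilon\|z^+-z\|^2-\|z\|^2,\qquad P_i=\langle v_i,p_i\rangle,\quad i=1,\dots,m .$$

Suppose that $P_i\ge0$ for all $i\ge1$. The convex functions $f_i=\max\{0,\langle v_i,\cdot\rangle\}$ satisfy $0\in\partial f_i(0)$ and $v_i\in\partial f_i(p_i)$. For them $T0=0$ and $Tz=z^+$, so (A2) gives $P_0\le0$.

The set of values $(P_0,\dots,P_m)$, taken over all $n$ and all $(z,v)$, is a convex cone, because these values add under orthogonal direct sums. We have shown that it misses the open positive orthant. By separation, there are $\nu_i\ge0$, not all zero, such that

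$$\nu_0P_0+2\sum_{i=1}^m\nu_iP_i\le0\qquad\forall(z,v). \tag{3.14}$$

For $n=1$, $z=b$ and $v=t\mathbf 1$ with small $t>0$, all of $P_1,\dots,P_m$ are positive. Hence $\nu_0>0$, and we take $\nu_0=1$.

With $v=0$, (3.14) shows that $M$ is nonexpansive. So $\Pi$ is an orthogonal projector. Replacing $z$ by $z+tb$, for $n=1$, changes the left side of (3.14) by $2t\big(\sum_i\nu_iv_i-\|b\|^2s\big)$. Since $t\in\mathbb R$ is arbitrary, $\nu_i=\|b\|^2$ for all $i\ge1$. Scale the norm so that $\|b\|=1$.

Now apply (3.14) with $u$ in place of $z$. The next state is then $u^+-bs$, and $p$ is replaced by $p-\mathbf 1x$. Since $s=x-x^+$, we obtain (3.11).

Let $A=(I-M+\Pi)^{-1}$ and $\Gamma=D+EA(I-\Pi)B$. By (3.1),

$$u=-A(u^+-u)-A(I-\Pi)Bv,\qquad p-\mathbf 1x=-EA(u^+-u)-\Gamma v. \tag{3.15}$$

Together with $v_m=x-x^+-\sum_{i<m}v_i$, this gives (3.13).

Finally, apply (A1) to linear functions with slopes $a_i$ summing to zero, and pass to the limit in (3.15). This shows that $\Gamma a$ has equal entries. Hence each $(\Gamma v)_i-(\Gamma v)_m$ is a fixed multiple of $s=x-x^+$, and (3.12) follows from (3.15). ∎

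Identity (3.12) says that the disagreement between the proximal points telescopes. This is what will produce $\gamma_k^3$ below, in place of the $\gamma_k^2$ familiar from subgradient methods.

**THEOREM 3.6.** *Let Algorithm 2.1 satisfy (A1) and (A2). There are constants $\alpha,C>0$, depending only on the method, with the following property. Assume (H), let $0<\tau\le\alpha/\rho$, and let*

$$\gamma_0\le\alpha\tau,\qquad \gamma_{k+1}\le\gamma_k\le\gamma_{k+1}\Big(1+\frac{\gamma_{k+1}}\tau\Big). \tag{3.16}$$

*Then, for every $z^0$, every $i$ and every $K\ge1$,*

$$\sum_{k<K}\gamma_k\|G_\tau(p_i^k)\|^2\le C\Big(\Delta+\frac{L^2}{\tau^2}\sum_{k<K}\gamma_k^3\Big), \tag{3.17}$$

*where $\Delta=f(p_m^0)-\inf f+\gamma_0L^2+\|z^1-z^0\|^2/\tau$.*

*If in addition $\sum_k\gamma_k^3<\infty$, then $G_\tau(p_i^k)\to0$, and every accumulation point of $\{p_i^k\}$ is stationary.*

Condition (3.16) allows constant stepsizes. It also allows $\gamma_k=\gamma_0(1+k/k_0)^{-t}$ with $0<t\le1$ and $k_0\ge2\tau/\gamma_0$. These stepsizes have summable cubes when $t>1/3$.

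*Proof.* We take $\alpha\le1/(2m)$ small enough for the method to be well defined, and decrease it finitely many times. No constant $C$ below depends on $\alpha$. By (3.16), $1/\gamma_{k+1}-1/\gamma_k\le1/\tau$, so $\sum_k\gamma_k=\infty$.

Let $\delta_k$ be the value of $\delta$ at iteration $k$, and put

$$\beta_k=\gamma_k/\tau,\qquad \eta_k=\gamma_kL+\delta_k,\qquad X_{j,k}=\|x^k-x^j\|+\eta_j+\eta_k,$$

$$r^k=r(x^k,u^k),\qquad F(p)=\sum_if_i(p_i),\qquad U_k(y)=\|x^k-y\|^2+\|u^k\|^2 .$$

By (3.13),

$$\begin{gathered}\|u^k\|+\|p^k-\mathbf 1x^k\|\le C\eta_k,\\ \|p^k-p^j\|+\|p^k-\mathbf 1x^j\|+\|r^k-r^j\|+\|r^{k+1}-r^j\|\le CX_{j,k}.\end{gathered} \tag{3.18}$$

The last block of $r$ is zero. So the inner product of a tuple of subgradients with $r^k-r^j$ involves only the Lipschitz terms, and its absolute value is at most $CL\|r^k-r^j\|$.

Let $p'$ be any tuple with $F(p')<\infty$. By (3.2) and (3.11),

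$$2\gamma_k\langle v^k,\mathbf 1p_m'-p^k\rangle\ge U_{k+1}(p'_m)-U_k(p'_m)+\varepsilon\delta_k^2 .$$

Combining this with (1.2) at the points $p_i^k$ gives the basic inequality

$$\begin{aligned}U_{k+1}(p_m')+\varepsilon\delta_k^2\le{}&U_k(p_m')+2\gamma_k\big(F(p')-F(p^k)\big)\\&-2\gamma_k\langle v^k,p'-\mathbf 1p_m'\rangle+\gamma_k\rho\|p'-p^k\|^2 .\end{aligned} \tag{3.19}$$

We use it first with past iterates as $p'$, to show that the method moves little over long windows. We then use it with proximal points of $f$, to show that little movement implies near stationarity.

*Step 1: comparison with past iterates.* Introduce an index $-1$ by setting

$$x^{-1}=x^0,\qquad u^{-1}=u^0,\qquad p^{-1}=\mathbf 1p_m^0,\qquad \eta_{-1}=\eta_0,\qquad \beta_{-1}=1 .$$

Relations (3.12) and (3.18) remain valid for this index. For $-1\le j<k$, let

$$\pi_{k,j}=\beta_j\prod_{l=j+1}^{k-1}(1-\beta_l).$$

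For each $k\ge0$ these weights sum to one. With all sums taken over $-1\le j<k$, define

$$\Psi_k=\sum_j\pi_{k,j}\big(2\tau F(p^j)+U_k(p_m^j)\big),\qquad Y_k=\sum_j\pi_{k,j}X_{j,k}^2,\qquad H_k=\eta_k^2+\sum_j\pi_{k,j}\eta_j^2 .$$

Since $\pi_{k+1,j}=(1-\beta_k)\pi_{k,j}$ for $j<k$, and $\pi_{k+1,k}=\beta_k$, we have

$$\begin{aligned}\Psi_{k+1}={}&\sum_j\pi_{k,j}\Big(2\tau F(p^j)+U_{k+1}(p_m^j)-2\gamma_k\big(F(p^j)-F(p^k)\big)\Big)\\&-\beta_k\sum_j\pi_{k,j}\big(\|x^{k+1}-p_m^j\|^2-\|x^{k+1}-p_m^k\|^2\big).\end{aligned}$$

By (3.18), $X_{j,k}\le\|x^{k+1}-p_m^j\|+C(\eta_j+\eta_k)$ and $\|x^{k+1}-p_m^k\|\le C\eta_k$. So the second line is at most $-\frac12\beta_kY_k+C\beta_kH_k$. In the first line use (3.19) with $p'=p^j$, together with (3.12) and (3.18). We obtain

$$\Psi_{k+1}+\varepsilon\delta_k^2\le\Psi_k-\big(\tfrac12-C\tau\rho\big)\beta_kY_k+C\beta_kH_k-2\gamma_k\Big\langle v^k,\sum_{j=0}^{k-1}\pi_{k,j}(r^{j+1}-r^j)\Big\rangle . \tag{3.20}$$

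The last sum is empty for $k=0$. For $k\ge1$, summation by parts turns it into

$$\pi_{k,0}(r^k-r^{-1})+\sum_{j=1}^{k-1}(\pi_{k,j}-\pi_{k,j-1})(r^k-r^j).$$

We have $\pi_{k,0}\le2\beta_0\pi_{k,-1}$. For $j\ge1$, (3.16) gives

$$\frac{\pi_{k,j-1}}{\pi_{k,j}}=\frac{\gamma_{j-1}}{\gamma_j}(1-\beta_j)\in[1-\beta_j,\,1],$$

and hence $0\le\pi_{k,j}-\pi_{k,j-1}\le\beta_j\pi_{k,j}$. Also $\gamma_k\beta_jL=\beta_k\gamma_jL\le\beta_k\eta_j$ for $j\ge0$. So the last term in (3.20) is at most

$$C\beta_k\sum_j\pi_{k,j}\eta_jX_{j,k}\le\tfrac18\beta_kY_k+C\beta_kH_k .$$

Since $\tau\rho\le\alpha$, for small $\alpha$ we conclude that

$$\Psi_{k+1}+\varepsilon\delta_k^2+\tfrac14\beta_kY_k\le\Psi_k+C\beta_kH_k . \tag{3.21}$$

We sum (3.21) over $k<K$, using three estimates. First, $\beta_k\pi_{k,j}=\pi_{k,j}-\pi_{k+1,j}$ implies $\sum_{k>j}\beta_k\pi_{k,j}\le\beta_j$. Therefore

$$\sum_{k<K}\beta_kH_k\le\eta_0^2+2\sum_{k<K}\beta_k\eta_k^2\le\eta_0^2+4L^2\sum_{k<K}\beta_k\gamma_k^2+4\alpha\sum_{k<K}\delta_k^2 .$$

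Second, $\Psi_0\le2\tau f(p_m^0)+C\eta_0^2$, and $\eta_0^2\le C\tau\Delta$.

Third, $F(p^{-1})\ge\inf f$, and (3.12) gives $F(p^j)\ge\inf f-CL\delta_j$ for $j\ge0$. Since $\sum_{j\ge0}\pi_{K,j}^2\le\beta_0$, Young's inequality yields

$$\Psi_K\ge2\tau\inf f-C\tau L\sum_{j=0}^{K-1}\pi_{K,j}\delta_j\ge2\tau\inf f-\frac\varepsilon4\sum_{j=0}^{K-1}\delta_j^2-C\tau\gamma_0L^2 .$$

For small $\alpha$, the terms in $\delta_k^2$ are absorbed by the left side of (3.21). Thus

$$\sum_{k<K}\big(\delta_k^2+\beta_k\eta_k^2+\beta_kY_k\big)\le C\Big(\tau\Delta+L^2\sum_{k<K}\beta_k\gamma_k^2\Big). \tag{3.22}$$

*Step 2: comparison with a proximal point.* Fix $j\ge0$. Let $\hat x=\operatorname{prox}_{\tau f}(x^j)$ and $d_j=\|x^j-\hat x\|$. Choose $\hat v_i\in\partial f_i(\hat x)$ with $\sum_i\hat v_i=(x^j-\hat x)/\tau$. By (1.2) and (3.12),

$$F(p^k)\ge f(\hat x)+\frac1\tau\langle x^j-\hat x,\,p_m^k-\hat x\rangle+\langle\hat v,r^{k+1}-r^k\rangle-\frac\rho2\|p^k-\mathbf 1\hat x\|^2 .$$

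Insert this into (3.19) with $p'=\mathbf 1\hat x$. For $k\ge j$, the quantity

$$V_k=U_k(\hat x)+2\gamma_k\langle\hat v,r^k-r^j\rangle$$

then satisfies

$$V_{k+1}-V_k\le-2\beta_k\langle x^j-\hat x,\,p_m^k-\hat x\rangle+2\beta_k\tau\rho\|p^k-\mathbf 1\hat x\|^2-2(\gamma_k-\gamma_{k+1})\langle\hat v,r^{k+1}-r^j\rangle .$$

By (3.18), the first inner product is at least $d_j^2-Cd_jX_{j,k}$, and $\|p^k-\mathbf 1\hat x\|^2\le C(d_j^2+X_{j,k}^2)$. By (3.16), $0\le\gamma_k-\gamma_{k+1}\le\beta_k\gamma_k$, so the last term is at most $C\beta_kX_{j,k}^2$. For small $\alpha$ it follows that

$$V_{k+1}\le V_k-\beta_kd_j^2+C\beta_kX_{j,k}^2 . \tag{3.23}$$

The definition of $V_k$ and (3.18) also give

$$V_j\le d_j^2+C\eta_j^2,\qquad V_k\ge\|x^k-\hat x\|^2-C\eta_kX_{j,k}\ge\tfrac12d_j^2-CX_{j,k}^2 . \tag{3.24}$$

Define

$$t_k=\sum_{l=0}^{k-1}\beta_l,\qquad I_j=\{k\ge j\mid t_k-t_j\le2\},\qquad Z_j=\sum_{k\in I_j}\beta_kX_{j,k}^2 .$$

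The numbers $\beta_k$ with $1\le t_k-t_j\le2$ sum to at least $1/2$. So one such index $k^*$ has $X_{j,k^*}^2\le2Z_j$. Sum (3.23) over $j\le k<k^*$, and use (3.24) and $\eta_j\le X_{j,k^*}$. This gives $d_j^2\le\frac12d_j^2+CZ_j$, that is,

$$d_j^2\le CZ_j . \tag{3.25}$$

If $k\in I_j$ and $k>j$, then $\pi_{k,j}\ge\exp(-4)\,\beta_j$. Also $X_{j,j}=2\eta_j$. With $K'=1+\max I_{K-1}$, (3.25) therefore implies

$$\sum_{j=0}^{K-1}\beta_jd_j^2\le C\sum_{k<K'}\beta_k(\eta_k^2+Y_k).$$

Apply (3.22) with $K'$ in place of $K$. The indices $K\le k<K'$ contribute at most $3\gamma_0^2L^2\le3\tau\Delta$ to $L^2\sum\beta_k\gamma_k^2$. Finally, $\tau G_\tau$ is 3-Lipschitz, so

$$\tau\|G_\tau(p_i^k)\|\le d_k+C\eta_k . \tag{3.26}$$

Combining these estimates and dividing by $\tau$ proves (3.17).

*Step 3: the whole sequence.* Suppose that $\sum\gamma_k^3<\infty$. Then $\sum\delta_k^2<\infty$ by (3.22), so $\bar\eta_j:=\sup_{k\ge j}\eta_k\to0$. Step 2 gives $\sum\beta_jd_j^2<\infty$.

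For $k\ge j$ we have $X_{j,k}\le\|x^k-\hat x\|+d_j+2\bar\eta_j$. So (3.23), (3.24) and Young's inequality give

$$X_{j,k}^2\le C(d_j^2+\bar\eta_j^2)+C\sum_{l=j}^{k-1}\beta_lX_{j,l}^2 .$$

By the discrete Gronwall inequality, $X_{j,k}\le C(d_j+\bar\eta_j)$ for $k\in I_j$. Consequently,

$$d_k\le d_j+3X_{j,k}\le C(d_j+\bar\eta_j)\qquad\forall k\in I_j .$$

For large $k$, the numbers $\beta_j$ over the indices $j$ with $k\in I_j$ sum to at least one, and the smallest such index tends to infinity. Since $\sum\beta_jd_j^2<\infty$, the minimum of $d_j$ over these indices tends to zero. Hence $d_k\to0$, and (3.26) gives $G_\tau(p_i^k)\to0$. The last assertion follows from the continuity of $G_\tau$. ∎

The two theorems together determine the worst-case accuracy.

**COROLLARY 3.7.** *Assume (A1) and (A2), and let $\tau=\alpha/\rho$. For a constant stepsize $\gamma$, let $\mathcal E(\gamma)$ be the supremum of $\liminf_k\|G_\tau(p_m^k)\|$ over all dimensions, all problems satisfying (H) with constants $L$ and $\rho$, and all starting points. If $\gamma\rho$ is sufficiently small, then*

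$$c\,\rho L\gamma\le\mathcal E(\gamma)\le C\,\rho L\gamma .$$

*Moreover, for $0<\epsilon\le L$, a stepsize $\gamma=c\,\epsilon/(\rho L)$ gives $\min_{k<K}\|G_\tau(p_m^k)\|\le\epsilon$ for every integer $K\ge C\rho L\Delta/\epsilon^3$.*

*Proof.* For a constant stepsize, (3.17) reads

$$\frac1K\sum_{k<K}\|G_\tau(p_m^k)\|^2\le C\Big(\frac{\Delta}{\gamma K}+\rho^2L^2\gamma^2\Big).$$

This gives the upper bound and the iteration count.

For the lower bound, let $t=7L/(4\rho)$, and replace each function $f_i$ of Theorem 3.4 by $\frac12Lt\,f_i(\cdot/t)$. The new problem satisfies (H) with constants $L$ and $\rho$. Its points $p^k$ for the stepsize $\gamma$ are $t$ times those of the original problem for the stepsize $2\gamma\rho/7$. Its stationarity measure at $x$ is $\frac L2G_{2\tau\rho/7}(x/t)$, where $G$ refers to the original problem. Now apply Theorem 3.4 and (3.6). ∎

*Remark 3.8.* For the natural initialization, $\Delta$ is essentially the initial optimality gap. Let $z^0=bx^0$, where $\partial f_m(x^0)\ne\emptyset$. Then $u^0=0$, and the argument of the last proximal map is $x^0+O(\gamma_0)$. It follows that $p_m^0=x^0+O(\gamma_0)$, that $f_m(p_m^0)\le f_m(x^0)+O(\gamma_0)$, and that $z^1-z^0=O(\gamma_0)$. Hence $\Delta\le f(x^0)-\inf f+O(\gamma_0)$.

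## 4. Concluding remarks.

Without convexity and smoothness, constant stepsizes fail for every linear splitting method that converges on convex problems. Memory, momentum and inner loops of fixed length do not help. This happens even when one of two terms is convex and the sum has a unique stationary point with quadratic growth. The standard averaged methods nevertheless remain usable as they are. Their worst-case error is proportional to the stepsize, and it disappears for stepsizes such as those after Theorem 3.6 with $t>1/3$.

The results have the following limits. Theorem 3.4 gives an open set of failing starting points and makes no claim about almost all of them. It does not cover adaptive parameters, nonlinear updates, or inner loops of growing length. Theorem 3.6 requires all terms but one to be Lipschitz, and we have not tracked how its constants depend on $m$.

## REFERENCES

[1] M. Anitescu. Degenerate nonlinear programming with a quadratic growth condition. *SIAM J. Optimization*, 10:1116–1135, 2000.

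[2] F. Atenas and M. Solodov. Splitting methods for nonconvex optimization in the absence of smoothness and weak convexity. arXiv:2611.35197, 2026.

[3] A. Böhm and S.J. Wright. Variable smoothing for weakly convex composite functions. *Journal of Optimization Theory and Applications*, 188:628–649, 2021.

[4] D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optimization*, 29:207–239, 2019.

[5] D. Drusvyatskiy and C. Paquette. Efficiency of minimizing compositions of convex functions and smooth maps. *Mathematical Programming*, 178:503–558, 2019.

[6] J. Eckstein and D.P. Bertsekas. On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. *Mathematical Programming*, 55:293–318, 1992.

[7] Fixed-parameter ADMM for nonconvex nonsmooth optimization. Preprint, arXiv:2612.33172, 2026.

[8] L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optimization*, 26:57–95, 2016.

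[9] G. Li and T.K. Pong. Douglas–Rachford splitting for nonconvex optimization with application to nonconvex feasibility problems. *Mathematical Programming*, 159:371–401, 2016.

[10] X. Li, Z. Zhu, A.M.-C. So, and J.D. Lee. Incremental methods for weakly convex optimization. arXiv:1907.11687, 2019.

[11] Y. Malitsky and M.K. Tam. Resolvent splitting for sums of monotone operators with minimal lifting. *Mathematical Programming*, 201:231–262, 2023.

[12] R.T. Rockafellar. Progressive decoupling of linkages in optimization and variational inequalities with elicitable convexity or monotonicity. *Set-Valued and Variational Analysis*, 27:863–893, 2019.

[13] E.K. Ryu. Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting. *Mathematical Programming*, 182:233–273, 2020.

[14] E.K. Ryu, A.B. Taylor, C. Bergeling, and P. Giselsson. Operator splitting performance estimation: tight contraction factors and optimal parameter selection. *SIAM J. Optimization*, 30:2251–2271, 2020.

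[15] M. Solodov. Convergence properties of proximal (sub)gradient methods without convexity or smoothness of any of the functions. *SIAM J. Optimization*, 35, 2025.

[16] A. Themelis and P. Patrinos. Douglas–Rachford splitting and ADMM for nonconvex optimization: tight convergence results. *SIAM J. Optimization*, 30:149–181, 2020.

[17] Y. Wang, W. Yin, and J. Zeng. Global convergence of ADMM in nonconvex nonsmooth optimization. *Journal of Scientific Computing*, 78:29–63, 2019.

[18] G. Yuan. ADMM for nonconvex optimization under minimal continuity assumption. In: *International Conference on Learning Representations*, 2025.

[19] G. Zames and P.L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control*, 6:89–108, 1968.

[20] J. Zhang and Z.-Q. Luo. A proximal alternating direction method of multiplier for linearly constrained nonconvex minimization. *SIAM J. Optimization*, 30:2272–2302, 2020.
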